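# Collapse or Convergence: Global Dynamics of Neuron Growth with Held Actuation at the Soma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Between two updates, an event-triggered controller leaves a growing axon under a constant input. We determine the long-time behavior of the nonlinear tubulin model when the soma concentration or the soma flux is held at a positive value. For all positive parameters and all nonnegative $H^1$ initial profiles, either the length tends to zero or the solution converges to a steady state. Sustained oscillations are therefore impossible. A steady state is stable where the steady input has positive slope as a function of length, and unstable where the slope is negative. This proves what Diehl, Henningsson, Heyden and Perna observed numerically in 2014. The key step is a dissipation inequality for arbitrary bounded smooth motions of the tip.

Two control results follow for initial states with enough total tubulin to fill the growth cone. A periodic event-triggered law that samples only the soma concentration gives exponential convergence from arbitrarily large sets of such states, if its sampling period is small enough. A one-bit flux dosing rule, with any sampling period and no knowledge of the parameters, finds the least common dose that brings finitely many different axons to their targets. It requires that the basal supply sustain each axon and that this dose lie strictly inside the actuator range.

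## I. Introduction

An injured neuron can regain its function only if its axon grows back to the target. Growth is supplied by tubulin, which is made in the soma, carried along the axon and assembled in the growth cone. Diehl et al. [2] described this process by an advection-diffusion-reaction PDE on a moving domain, coupled to two ODEs. They found all steady states for a constant soma concentration. Their simulations indicated that, when there are two, the shorter is unstable and the longer is stable. To our knowledge this has not been proved, nor has it been shown that solutions settle at all. Linear stability was studied in [3] for an earlier model without a cone compartment. A related vesicle model produces cycles of extension and retraction in simulations [4].

PDE backstepping gives large-data results for the classical Stefan problem with the help of the maximum principle [5]. For the axon, Demir, Koga and Krstic designed state feedback, output feedback, delay compensation and event-triggered control [6]–[9]. Demir, Diagne and Krstic [1] then introduced periodic event-triggered control (PETC), building on [10]. These axon results are all local. The conclusion of [1] points to a further difficulty: there are many neurons, with different and unknown parameters.

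This paper describes the global dynamics under a held input and uses the description for control. The seven model parameters are arbitrary positive numbers throughout.

1. Under a constant positive soma concentration or flux, every nonnegative solution collapses or converges. We determine the stability of all nondegenerate steady states and give explicit conditions that exclude collapse (Theorem 1).
2. Under fluxes above the consumption of the resting cone, the plant is exponentially input-to-state stable on bounded sets of *viable* states with length bounded away from zero (Theorem 2). A state is viable if its total tubulin could fill the cone at the equilibrium concentration.
3. For the plant and actuator of [1], a PETC with a sufficiently small period gives exponential convergence from any such set (Theorem 3). With flux actuation, one bit per update regulates a finite population of unknown viable axons, given a sustaining basal supply and an adequate dose range (Theorem 4).

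Free energies are available for some dissolution and corrosion fronts [14], [15]. The axon, however, rests out of thermodynamic equilibrium, with supply balancing degradation. We measure relative entropy, in the sense of [13], against an auxiliary solution on the same moving domain. The remaining boundary term is controlled by signed areas swept out by boundary data. Their signs come from a moving-boundary version of the construction of Zelenyak and Matano [11], [12], applied also in a mass coordinate. The resulting inequality is related to Angeli's counterclockwise property [16].

Section II presents the model and basic estimates. Section III proves the dissipation inequality, and Section IV proves convergence. Section V treats control, and Section VI discusses the biological parameter values.

## II. Tubulin-Driven Axon Growth

### A. The moving boundary model

The tubulin concentration $c$, the cone concentration $p$ and the length $l$ satisfy [2], [9]

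$$c_t=Dc_{xx}-ac_x-gc,\quad 0<x<l(t),\qquad c(l(t),t)=p(t),\tag{1}$$

$$l_{\rm c}\dot p=(a-gl_{\rm c})p-Dc_x(l,t)-(p+\rho)\dot l,\qquad \dot l=r_{\rm g}(p-c_\infty).\tag{2}$$

Here $\rho=\tilde r_{\rm g}l_{\rm c}/r_{\rm g}$, and $D,a,g,l_{\rm c},r_{\rm g},\tilde r_{\rm g},c_\infty$ are positive. The flux from the soma is $J(t)=ac(0,t)-Dc_x(0,t)$. For a constant $q>0$, we consider the two conditions

$$\text{(C)}\quad c(0,t)=q,\qquad\qquad \text{(F)}\quad J(t)=q.$$

We also allow *switched inputs* $J=q_1(t)+q_2(t)c(0,t)$, where $q_1,q_2$ are piecewise constant with locally finitely many jumps. These include a zero-order hold of the actuator of [1]:

$$c_x(0,t)+c(0,t)=-q_{\rm s}(t),\quad\text{that is,}\quad J=Dq_{\rm s}+(a+D)c(0,t).\tag{3}$$

**Definition 1.** A *state* is a pair $X=(c,l)$ with $l>0$ and $0\le c\in H^1(0,l)$. We put $p=c(l)$, and require $c(0)=q$ under (C). Norms and distances are those of $(c(l\,\cdot),l)$ in $H^1(0,1)\times\mathbb R$. A state is *viable* if

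$$M:=\int_0^l c\,dx+l_{\rm c}p+\rho l\ \ge\ l_{\rm c}c_\infty .$$

The set $\mathcal D_R$ consists of the viable states with $\|X\|\le R$ and $l\ge1/R$. A solution with maximal existence time $T\le\infty$ *collapses* if $l(t)\to0$ as $t\to T$.

Every state that is not retracting, meaning $p\ge c_\infty$, is viable. So is every state with $l\ge l_{\rm c}c_\infty/\rho$.

### B. Steady states

The steady state of length $L$ is $X_L=(c_L,L)$, where [2]

$$c_L(x)=c_\infty\big(K_+e^{\lambda_+(x-L)}+K_-e^{\lambda_-(x-L)}\big),$$

$$\lambda_\pm=\frac{a\pm\sqrt{a^2+4Dg}}{2D},\qquad K_\pm=\frac12\pm\frac{a-2gl_{\rm c}}{2\sqrt{a^2+4Dg}}.$$

It is positive because $K_->0$ and $K_++K_-=1$. It requires the input $q=F(L)$, where

$$F(L)=c_L(0)\ \text{ under (C)},\qquad F(L)=gl_{\rm c}c_\infty+g\int_0^Lc_L\,dx\ \text{ under (F)}.$$

Put $q_0=F(0)$. In both cases $F(L)\to\infty$ as $L\to\infty$.

Under (F), $F'>0$. Under (C), $DF''=-aF'+gF$ and $DF'(0)=(gl_{\rm c}-a)c_\infty$, so every critical point is a strict minimum. Thus $F'>0$ on $(0,\infty)$ if $gl_{\rm c}\ge a$. Otherwise $F'$ changes sign once, from negative to positive. Each $q$ therefore has at most two steady states.

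### C. Well-posedness and bounds

In all proofs and in Section III, we scale time and concentration so that $D=c_\infty=1$. We write $r$ for the scaled $r_{\rm g}$, and set $a_0=a-gl_{\rm c}$. Define

$$\mathcal LU=U_t-U_{xx}+aU_x+gU,\qquad I[U]=\big(U_x+(\dot l-a)U\big)\big|_{x=l},\qquad J[U]=(aU-U_x)|_{x=0}.$$

The last two expressions are the inflows at the tip and at the soma:

$$\frac d{dt}\int_0^lU\,dx=\int_0^l(\mathcal LU-gU)\,dx+I[U]+J[U].\tag{4}$$

Equations (1)–(2) give

$$I[c]=-(l_{\rm c}\dot p+gl_{\rm c}p+\rho\dot l),\qquad \dot M=J-g(M-\rho l).\tag{5}$$

For a smooth $\psi(x)$ with $\psi(0)=0$, integration by parts gives

$$\frac d{dt}\int_0^l\psi c=\psi(l)I[c]+\psi'(0)c(0,t)-\psi'(l)p+\int_0^l(\psi''+a\psi'-g\psi)c.\tag{6}$$

We call a solution *admissible* if it satisfies (C), or if it has a switched input whose flux stays in a fixed interval $[q_-,q_+]\subset(0,\infty)$.

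**Lemma 1.** Under (C) or a switched input, each initial state gives a unique maximal solution. It is continuous in the state norm, and smooth on every interval $(t',t'']$ with no jump of the input in its interior.

Admissible solutions satisfy $0\le c\le K$, $l\le\bar l$ and $\|X\|\le C$, uniformly for bounded initial states. If $T<\infty$, they collapse. If $l\ge\underline l>0$, the following hold, where $\tau=\int_0^t l^{-2}dt$.

(a) The states with $\tau\ge1$ lie in a compact set that depends only on these bounds. Under (C) or (F), all derivatives of $c$ and $l$ are bounded for $t\ge1$.

(b) For two such solutions with switched inputs, each parametrized by its own $\tau\in[0,\tau_1]$,

$$\|X_1(\tau)-X_2(\tau)\|\le C(\tau_1)\Big(\|X_1(0)-X_2(0)\|+\sup_{[0,\tau]}|J_1-J_2|\Big).$$

(c) For a switched input, a fixed $L$, and $0\le t-t'\le1$,

$$|c(0,t)-c(0,t')|\le C(t-t')^{1/4}\Big(\|X(t')-X_L\|+\sup_{[t',t]}|J-J[c_L]|\Big).$$

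*Proof.* **Local solutions.** Let $y=x/l$. Put $V=c-(1-y)q-yp$ under (C), and $V=e^{-ax}c-e^{-al}p$ otherwise. Then

$$V_\tau=V_{yy}+\mathcal N,\qquad (p,l)_\tau=\mathcal N_0,\qquad V(1,\tau)=0,$$

with $V(0,\tau)=0$ or $V_y(0,\tau)=-lJ$, respectively. The functions $\mathcal N,\mathcal N_0$ are affine in $V_y(y,\tau)$ and $V_y(1,\tau)$. Their coefficients are smooth in $(y,V,p,l)$, including at $l=0$.

Let $V^0$ be the initial value, and let $\mathcal R=\int_0^\tau(\tau-s)^{-1/2}\|\mathcal N(s)\|_\infty ds$. For $\tau\le1$, the heat kernel estimates give

$$\|V\|_{H^1}+\tau^{1/4}\|V_y\|_\infty\le C\big(\|V^0\|_{H^1}+\tau^{1/4}\sup|lJ|+\mathcal R\big),\tag{7}$$

$$\|V_y\|_\infty\le C\big(\tau^{-1/2}\|V^0\|_\infty+\sup|lJ|+\mathcal R\big).\tag{8}$$

The terms containing $J$ are absent under (C). Use as norm the supremum in time of the left side of (7) plus $|(p,l)|$. On bounded sets, Duhamel's formula is a contraction with factor $O(\tau^{1/4})$. This gives a unique local solution, depending smoothly on the initial state and the held input. The $L^p$ and Schauder estimates [19, Ch. IV] give smoothness. We restart at each jump.

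**Concentration.** Suppose $\min c$ first reaches a small negative value $-\varepsilon$. At an interior point, (1) gives $c_t>0$. At the soma, $J<0$. At the tip, (2) gives $l_{\rm c}\dot p\ge r\rho-O(\varepsilon)>0$. Each case is impossible.

Suppose next that $\max c$ first reaches a value above

$$K=\max\{\|c(\cdot,0)\|_\infty,\ q_+/a,\ 1+a/r\},$$

with $q$ replacing $q_+/a$ under (C). The same three cases give $c_t<0$, $J>q_+$ or $\dot p<0$. These are again impossible.

**Length.** Choose $\nu>0$ with $\nu^2+a\nu\le g/2$ and $\nu rK\le g/2$. Put $\psi=e^{\nu x}-e^{-\lambda_+x}$ and $\Psi(x)=\int_0^x\psi$. Then

$$\psi''+a\psi'-g\psi\le-\tfrac g2\psi,\qquad 0<\psi'\le\nu\psi+\nu+\lambda_+,\qquad \nu\Psi\le\psi.$$

Let $N=\int_0^l\psi c+l_{\rm c}\psi(l)p+\big(\rho+\frac{gl_{\rm c}}{4r}\big)\Psi(l)$. By (5) and (6),

$$\dot N\le C-\frac g2\int_0^l\psi c-\frac{gl_{\rm c}}4\psi(l)(p+1)\le C-\varepsilon N$$

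for some $\varepsilon>0$. Hence $l$ is bounded.

**Continuation.** We now have $\|\mathcal N\|_\infty+|\mathcal N_0|\le C(1+\|V_y\|_\infty)$. The singular Gronwall inequality, applied to (7) initially and to (8) on unit intervals, bounds $\|V\|_{H^1}$ for all $\tau$. It also bounds $\|V_y\|_\infty$ for $\tau\ge1/2$. The solution thus exists for all $\tau$, and $l_\tau=rl^2(p-1)$ keeps $l$ positive. If $T=\int_0^\infty l^2d\tau$ is finite, the Lipschitz function $l(t)$ must tend to zero.

**Properties (a)–(c).** For $\tau\ge1$, $V_y$ is bounded, and uniformly Hölder continuous on each $[\delta,1]$. This gives compactness in $H^1$. For constant inputs the Schauder estimates are uniform, which proves (a). Applying (7) and Gronwall's inequality to a difference proves (b). For (c), write Duhamel's formula for the difference from $X_L$. Its free part changes in the supremum norm by at most $C\tau^{1/4}\|X(t')-X_L\|$. By the difference version of (7), the other terms and the increment of $(p,l)$ are at most $C\tau^{1/2}$ times the bracket in (c). ∎

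**Lemma 2.** (i) If $q_->gl_{\rm c}c_\infty$, admissible solutions with switched inputs that start in $\mathcal D_R$ remain viable. They satisfy $l\ge\underline l(R,q_\pm)>0$.

(ii) Under (C) or (F), a solution either collapses or has $T=\infty$ and $\inf l>0$. Under (C), the second case holds if $q>c_\infty$, or if $q=c_\infty$ and $gl_{\rm c}<a$.

*Proof.* (i) By (5), $\dot M\ge q_--gM$. Hence $M-l_{\rm c}\ge(q_-/g-l_{\rm c})(1-e^{-gt})$. Since $\dot l\ge-r$, we have $l\ge1/(2R)$ until time $1/(2rR)$. After that time $M\ge l_{\rm c}+\varepsilon$, so

$$l_{\rm c}(p-1)\ge\varepsilon-(K+\rho)l.$$

Thus $\dot l>0$ whenever $l<\varepsilon/(K+\rho)$.

(ii) **Condition (F).** We may assume $T=\infty$. If $q>gl_{\rm c}$, then eventually $M\ge l_{\rm c}+\varepsilon$, and the preceding argument applies.

If $q\le gl_{\rm c}$, then $\frac d{dt}(M+gl_{\rm c}l/r)\le-g\int_0^l c$, so $\int_0^\infty\!\int_0^l c<\infty$. Suppose $l(t_n)\ge2\delta$ with $t_n\to\infty$. Then $l\ge\delta$ on $[t_n,t_n+\delta/r]$. Test (1) with time translates of a fixed nonnegative cutoff supported in $[0,\delta)\times(0,\delta/r)$, nonzero and independent of $x$ near $x=0$. This gives $q\le C\int_{t_n}^\infty\!\int_0^l c\to0$, a contradiction. Hence $l\to0$.

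**Condition (C).** Let $\psi''+a\psi'=g\psi$, $\psi(0)=0$, $\psi'(0)=1$, and $\Psi(x)=\int_0^x\psi$. At a steady state, (6) shows that $F=\psi'+gl_{\rm c}\psi$. Define

$$Z=\frac{\log\psi(l)}r+l_{\rm c}p+\frac1{\psi(l)}\int_0^l\psi c+\int_0^l\Big(\rho+\frac{gl_{\rm c}}r+\frac{\psi'\Psi}{\psi^2}\Big)dx.$$

Then $Z=r^{-1}\log l+O(1)$, and (6) gives

$$\dot Z=\frac{q-F(l)}{\psi(l)}-\frac{\dot l\,\psi'(l)}{\psi(l)^2}\int_0^l\psi\,(c-1)=\frac{q-F(l)}{\psi(l)}+O(\|c-1\|_\infty^2).$$

If $q>1$, then $Z$ increases whenever it is sufficiently negative, so $\inf l>0$. If $q<1$, then $Z$ decreases whenever it is sufficiently negative, so $\inf l=0$ implies $l\to0$.

If $q=1$, then $\|c-1\|_\infty^2\le l\int c_x^2$. Put $N=\frac12\int_0^l(c-1)^2+\frac12l_{\rm c}(p-1)^2$. For small $l$,

$$\dot N=-\int c_x^2+a_0(p-1)-g\int(c-1)+O(\|c-1\|_\infty^2)\le-\frac12\int c_x^2+Cl(|a_0|+l)^2.$$

Also $(1-F)/\psi=a_0+O(l)$, and this quotient equals $-gl/2+O(l^2)$ when $a_0=0$. For small $l$, therefore, $Z-N$ increases if $a_0>0$, and $Z+N$ decreases if $a_0\le0$. Since $N$ is bounded, we conclude as before. ∎

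## III. A Dissipation Inequality for the Moving Tip

### A. Two identities

For positive $U_1,U_2$, put $\zeta=U_1/U_2$ and

$$H(U_1|U_2)=U_1\log\zeta-U_1+U_2\ge0.$$

Differentiation gives

$$\mathcal LH=\log\zeta\,\mathcal LU_1+(1-\zeta)\mathcal LU_2-\frac{U_2\zeta_x^2}{\zeta},\qquad I[H]=\log\zeta\,I[U_1]+(1-\zeta)I[U_2].\tag{9}$$

The second formula also holds with $J$ in place of $I$.

The next identity describes a solution by the stationary profile that is tangent to it at each point.

**Lemma 3.** Let $U$ be a smooth solution of

$$U_t=A\big(U_{yy}-\Phi(y,U,U_y)\big),\qquad A>0,\quad 0\le y\le Y(t).$$

Let $S(y;\xi,\eta)$ be a smooth family of solutions of $S''=\Phi(y,S,S')$ with $W:=S_\xi S'_\eta-S_\eta S'_\xi\ne0$. Suppose that smooth functions $\xi(y,t),\eta(y,t)$ satisfy $(U,U_y)=(S,S')(y;\xi,\eta)$. Then, for any smooth $\theta=\theta(\xi)$,

$$(\theta\eta)\big|_{y=Y}\,\frac d{dt}\xi(Y(t),t)=\frac d{dt}\int_0^Y\theta\eta\,\xi_y\,dy+(\theta\eta\,\xi_t)\big|_{y=0}+\int_0^Y\frac{\theta\,U_t^2}{AW}\,dy.\tag{10}$$

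*Proof.* Differentiating the tangency conditions gives

$$\begin{pmatrix}S_\xi&S_\eta\\S'_\xi&S'_\eta\end{pmatrix}\begin{pmatrix}\xi_y&\xi_t\\\eta_y&\eta_t\end{pmatrix}=\begin{pmatrix}0&U_t\\U_t/A&U_{yt}\end{pmatrix}.$$

Taking determinants, we obtain

$$(\theta\eta\xi_y)_t-(\theta\eta\xi_t)_y=\theta(\xi_y\eta_t-\xi_t\eta_y)=-\frac{\theta U_t^2}{AW}.$$

Integration over $[0,Y(t)]$ gives (10). ∎

We will use two observations about (10). By Liouville's formula, $W$ keeps its sign along each stationary profile. Also, the term at $y=0$ is a one-form evaluated along the curve $(U,U_y)(0,t)$. If this curve stays in a compact line segment on which the form is smooth, that term has a bounded time integral, because every one-form on a segment is exact.

### B. The inequality

In the next proposition the motion $l(t)$ is prescribed. It need not satisfy (2).

**Proposition 1.** Let $l$ be smooth on $[t_0,\infty)$, with $0<\underline l\le l\le\bar l$ and all derivatives bounded. Let $b$ solve

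$$\mathcal Lb=0,\qquad b(l(t),t)=1,$$

with soma condition (C) or (F). At time $t_0$, let $b$ be the stationary solution of this problem on $[0,l(t_0)]$. Then $b>0$, and there is a constant $C$ such that

$$\int_{t_1}^t\dot l\,I[b]\,ds\ge-C\qquad\text{for all }t\ge t_1:=t_0+1.\tag{11}$$

*Proof.* Write $b=f+v$, where $\mathcal Lf=\mathcal Lv=0$. The function $f$ has soma datum $q$ and tip value $0$. The function $v$ has soma datum $0$ and tip value $1$. Both start from their stationary profiles. The maximum principle bounds them and gives $f>0$ and $0<v<1$ in the interior. All their derivatives are bounded for $t\ge t_1$.

Hopf's lemma gives

$$j:=-f_x(l,t)>0,\qquad w:=v_x(l,t)>0,\qquad v_x(0,t)>0.$$

Under (F), the last inequality follows from $v(0,t)>0$ and $v_x(0,t)=av(0,t)$. Initially $v_x>0$, and $v_x$ is continuous up to $t_0$ by the $L^p$ estimates. Since $\mathcal Lv_x=0$, we have $v_x>0$ everywhere. The strong maximum principle and Hopf's lemma apply equally to every limit of time translates of $(v,l)$. By compactness, for $t\ge t_1$,

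$$v_x\ge\varepsilon>0,\qquad\text{and under (F) also}\quad v\ge\varepsilon.\tag{12}$$

In particular $b>0$.

Since $I[b]=\dot l+w-a-j$ and $l$ is bounded, it suffices to prove

$$\int_{t_1}^tj\,\dot l\,ds\le C,\qquad \int_{t_1}^t\dot l(\dot l+w)\,ds\ge-C.\tag{13}$$

**Step 1: the first inequality.** Let $S_0''=aS_0'+gS_0$, $S_0(0)=0$, $S_0'(0)=-1$. We apply Lemma 3 to $U=f$ and

$$S=\eta S_0(y-\xi),\quad \eta>0,\qquad W=-\eta e^{a(y-\xi)}<0.$$

A nonzero stationary solution has at most one zero. Hence $(\xi,\eta)$ are smooth coordinates on an open cone in the plane of stationary solutions.

Take $\theta\in C_c^\infty(\mathbb R)$ with $\theta\ge0$ and $\theta=1$ on $[0,\bar l]$. The form $\theta(\xi)\eta\,d\xi$ extends by zero to a smooth form on the punctured plane. The pair $(f,f_x)$ never vanishes, including at the endpoints. So (10) holds, with all terms set to zero outside the cone.

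On the support of $\theta$, the matrix identity in Lemma 3 gives

$$\eta\xi_y=S_0(y-\xi)e^{a(\xi-y)}f_t,$$

which is bounded. At the soma, $(f,f_x)$ stays in a compact segment of a line that misses the origin. At the tip, $(\xi,\eta)=(l,j)$. Integrating (10) proves the first inequality in (13).

**Step 2: the second inequality under (C).** Put $\chi=e^{\lambda_+x}-e^{\lambda_-x}$ and $z=\chi'/\chi$. Since $z>\lambda_+$,

$$z'=g+az-z^2<0,\qquad z''=(a-2z)z'.$$

The function $B=zv=\chi'\,(v/\chi)$ is smooth and positive on $[0,l]$, and it equals $v_x$ at $x=0$. With $\zeta=v_x/B$, we have

$$\mathcal LB=-2z'(v_x-B),\qquad (1-\zeta)\mathcal LB=2z'B(\zeta-1)^2\le0.$$

Differentiating $v(l(t),t)=1$ gives $I[v_x]=g$. With $\delta=w-z(l)$, we also have $I[B]=g+z(l)(\dot l+\delta)$. There is no contribution from the soma, where $\zeta=1$. Thus (4) and (9) give

$$\frac d{dt}\int_0^lH(v_x|B)\le g(\log\zeta+1-\zeta)\big|_{x=l}-\delta(\dot l+\delta)\le\dot l(\dot l+\delta).$$

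The last step uses $\log\zeta\le\zeta-1$ and $(\dot l+\delta)^2\ge0$. Since $H\ge0$ and $z(l)\dot l$ has a bounded time integral, the second inequality in (13) follows.

**Step 3: the second inequality under (F).** Put

$$m(x,t)=\int_0^xv(y,t)\,dy,\qquad \mu(t)=m(l(t),t).$$

Since $J[v]=0$, we have $\mathcal Lm=0$ and $\dot l+w=\dot\mu+g\mu+a$. Therefore

$$\dot l(\dot l+w)=\dot\mu^2+g\mu\dot l-w\dot\mu+\frac d{dt}\Big(al+a\mu+\frac g2\mu^2\Big).\tag{14}$$

We treat the two middle terms by Lemma 3 with $\theta=1$.

*The term $\mu\dot l$.* Take $U=m$ and the family

$$S''=aS'+gS,\qquad S(\xi)=\eta,\quad S'(\xi)=1.$$

Start this ODE at a point where $S\ge0$ and $0<S'\le1$. Then $S'$ increases to infinity, so it crosses $1$ once, transversally. The crossing defines $(\xi,\eta)$ as smooth functions of $(x,m,m_x)$. At the crossing, $W=a+g\eta>0$.

By (12), the triple $(x,m,m_x)$ stays in a compact part of the domain of these functions. Hence $\eta\xi_x$ is bounded. At the soma, $(m,m_x)=(0,v)$ stays in a compact segment. At the tip, $(\xi,\eta)=(l,\mu)$. Thus (10) gives

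$$\int_{t_1}^t\mu\,\dot l\,ds\ge-C.\tag{15}$$

*The term $w\dot\mu$.* Use $y=m(x,t)$ as the space variable, and write $v(x,t)=E(y,t)$. Then $v_x=EE_y$ and $m_t=EE_y-aE-gy$. The equation for $v$ becomes

$$E_t=E^2E_{yy}-g(E-yE_y),\qquad 0<y<\mu(t),$$

$$E_y(0,t)=a,\qquad E(\mu,t)=1,\qquad E_y(\mu,t)=w.$$

Take $U=E$ and the family

$$S''=\frac{g(S-yS')}{S^2},\qquad S(\xi)=1,\quad S'(\xi)=\eta>0.$$

We check that every tangent profile belongs to this family. Start the ODE at $y_0\ge0$ with $S=E_0\in(0,1]$ and $S'>0$. At a zero of $S'$ one would have $S''>0$, so $S'$ stays positive. While $E_0\le S\le1$, the right side grows at most linearly in $S'$, so there is no blow-up. Moreover, $yS'$ increases whenever $yS'<E_0$. If $S$ stayed below $1$, then $yS'$ would be bounded away from zero for large $y$, forcing $S\to\infty$. Thus $S$ crosses $1$ once, transversally.

This defines $(\xi,\eta)$ smoothly, and $W=-\eta<0$ at the crossing. By (12), $(y,E,E_y)$ stays in a compact part of the domain, so $\eta\xi_y$ is bounded. At the soma, $(E,E_y)$ stays in a compact segment of the line $E_y=a$. At the tip, $(\xi,\eta)=(\mu,w)$. Thus (10) gives

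$$\int_{t_1}^tw\,\dot\mu\,ds\le C.\tag{16}$$

Combining (14)–(16) completes the proof. ∎

## IV. Global Dynamics under a Held Input

### A. Stability of steady states

**Proposition 2.** Under (C) or (F), the steady state $X_L$ is locally exponentially stable if $F'(L)>0$, and unstable if $F'(L)<0$.

*Proof.* Near $X_L$, the time-one map in $\tau$ is smooth. Its derivative is compact, by the smoothing estimates of Lemma 1. The nonzero spectrum of the derivative therefore consists of the numbers $e^{sL^2}$, where $s$ is an eigenvalue of the linearization of (1)–(2). A spectral radius below one makes the map a local contraction in an equivalent norm. A spectral radius above one makes the fixed point unstable [20, Theorem 5.1.5].

An eigenfunction with zero length perturbation has zero Cauchy data at $L$, and so vanishes. Normalize the length perturbation to one. The concentration perturbation $\phi$ then satisfies the homogeneous soma condition and

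$$\phi''-a\phi'=(s+g)\phi,\qquad \phi(L)=\frac sr-a_0,\qquad (a\phi-\phi')(L)=P(s),$$

where $P(s)=(s+g)(1+l_{\rm c}s/r)+\rho s$.

Let $\operatorname{Re}s\ge0$, $\omega=\sqrt{s+g+a^2/4}$ and $\Lambda(s)=\omega\coth\omega L$. We have

$$\Lambda(s)=\frac1L+\frac2L\sum_{n\ge1}\Big(1-\frac{(n\pi/L)^2}{s+g+a^2/4+(n\pi/L)^2}\Big).$$

For $\operatorname{Im}s>0$, termwise comparison gives

$$\operatorname{Re}\Lambda(s)\ge\Lambda(0)>\frac a2,\qquad 0<\frac{\operatorname{Im}\Lambda(s)}{\operatorname{Im}s}\le\Lambda'(0)<\frac1a.\tag{17}$$

The last bound follows from $(y\coth y)'<1$. For real $s\ge0$, likewise, $\Lambda>a/2$ and $0<\Lambda'<1/a$.

Solving the ODE from $x=L$ gives

$$\phi(0)=e^{-aL/2}\frac{\sinh\omega L}{\omega}\,\Delta_C(s),\qquad J[\phi]=e^{-aL/2}\frac{\sinh\omega L}{\omega}\,(s+g)\Delta_F(s),$$

where

$$\Delta_C=P+\Big(\frac sr-a_0\Big)\Big(\Lambda-\frac a2\Big),\qquad \Delta_F=\Big(1+\frac{l_{\rm c}s}r+\frac{\rho s}{s+g}\Big)\Big(\Lambda+\frac a2\Big)+\frac sr-a_0.$$

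Consider (F). If $\operatorname{Im}s>0$, both factors of the product in $\Delta_F$ lie in the open first quadrant, so $\operatorname{Im}\Delta_F>0$. If $s\ge0$, then $\Delta_F>a-a_0>0$. By conjugation, there is no eigenvalue with $\operatorname{Re}s\ge0$.

Consider (C). For $\operatorname{Im}s>0$, (17) and $a_0<a$ give $\operatorname{Im}\Delta_C>\rho\operatorname{Im}s$. For $s\ge0$, similarly, $\Delta_C'>\rho$. There is therefore no root with $\operatorname{Re}s\ge0$ if $\Delta_C(0)>0$, and exactly one positive root if $\Delta_C(0)<0$. At $s=0$, the solution with the above data at $L$ is $\phi=\partial_Lc_L$. Its value at $0$ is $F'(L)$, so $\Delta_C(0)$ has the sign of $F'(L)$. ∎

### B. Collapse or convergence

**Theorem 1.** Let all parameters be positive, let $q>0$, and impose (C) or (F). From every initial state, the solution of (1)–(2) either collapses, or exists for all time and converges in the state norm to some $X_L$ with $F(L)=q$. Moreover:

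1. If there is no steady state, every solution collapses.
2. If there are two steady states, the shorter is unstable and the longer is locally exponentially stable.
3. Under (C), suppose that $q>c_\infty$, or that $q=c_\infty$ and $gl_{\rm c}<a$. Then every solution converges exponentially to the unique steady state.
4. Under (F), suppose that $q>gl_{\rm c}c_\infty$. Then every solution with a viable initial state converges exponentially to the unique steady state.

*Proof.* Consider a solution that does not collapse. By Lemmas 1 and 2, it is global, $0<\underline l\le l\le\bar l$, and all derivatives are bounded for $t\ge1$.

For $t>0$ we have $c>0$ on $[0,l]$. The strong maximum principle excludes an interior zero, and the soma condition excludes a zero at $x=0$. Finally, $p=0$ would give $\dot p>0$, contradicting $p\ge0$ at earlier times.

Apply Proposition 1 to this motion $l$, with $t_0=1$, and define

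$$\mathcal H(t)=\int_0^lH(c|b)\,dx+l_{\rm c}H(p|1)\ge0.$$

The ratio $\zeta=c/b$ equals $p$ at the tip. The soma inflow of $H(c|b)$ is zero under (C), and equals $q(\log\zeta+1-\zeta)\le0$ under (F). By (4), (5) and (9),

$$\dot{\mathcal H}\le(I[c]+l_{\rm c}\dot p)\log p+(1-p)I[b]=-(gl_{\rm c}p+\rho\dot l)\log p-\frac{\dot l}{r}I[b].$$

Since $p\log p\ge p-1=\dot l/r$, this yields

$$r\dot{\mathcal H}+\rho r^2(p-1)\log p\le-gl_{\rm c}\dot l-\dot l\,I[b].\tag{18}$$

By (11), the time integral of the right side is bounded above. Hence

$$\int_2^\infty(p-1)\log p\,dt<\infty.$$

As $p\le K$ and $\dot p$ is bounded, it follows that $p\to1$ and $\dot l\to0$.

Let $t_n\to\infty$. A subsequence of the translates by $t_n$ converges smoothly, locally in time, to a bounded solution defined for all real times. This limit has constant length $L$ and $p\equiv1$. Subtract from it the stationary solution on $[0,L]$ with the same soma datum and tip value. By the maximum principle, the difference $d$ satisfies

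$$\|d(t)\|_\infty\le e^{-g(t-s)}\|d(s)\|_\infty,\qquad s<t.$$

Letting $s\to-\infty$ gives $d=0$. The limit is therefore a steady state of (1)–(2), and $F(L)=q$.

The limit points of $l(t)$ form a connected set with at most two elements, so there is only one. Compactness gives convergence of the state. Statements 1–4 now follow from Section II-B, Lemma 2 and Proposition 2. ∎

### C. Input-to-state stability

From now on, $F$ and $q_0=gl_{\rm c}c_\infty$ refer to (F). For $q>q_0$, write $X^q=X_{F^{-1}(q)}$.

**Theorem 2.** Let $q_0<q_-\le q_+$ and $R>0$. There are $C,\beta>0$ such that every solution starting in $\mathcal D_R$, with a switched input and $J(t)\in[q_-,q_+]$, satisfies

$$\|X(t)-X^q\|\le Ce^{-\beta(t-t')}\|X(t')-X^q\|+C\sup_{t'<s<t}e^{-\beta(t-s)}|J(s)-q|\tag{19}$$

for all $q\in[q_-,q_+]$ and $t>t'\ge0$.

*Proof.* Let $\mathcal S$ be the set of all states visited by these solutions. By Lemmas 1 and 2, it is bounded, its lengths are bounded below, and its states are viable. It is invariant under each constant flux in $[q_-,q_+]$. After one unit of $\tau$, these constant fluxes carry $\mathcal S$ into a compact set $\mathcal K$ of viable states.

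The local contraction in Proposition 2 persists for nearby $q$. By a finite covering, there is an $\varepsilon>0$ such that solutions starting within $\varepsilon$ of $X^q$ obey an exponential stability estimate, uniformly in $q$.

By Theorem 1, the solution for each $(X,q)\in\mathcal K\times[q_-,q_+]$ enters this open ball. Continuity and compactness bound the entry times uniformly. Until entry, the distance to $X^q$ is bounded, hence at most a fixed multiple of any initial distance that is at least $\varepsilon$. Under constant flux $q$ we therefore have

$$\|X(\tau)-X^q\|\le C_1e^{-\beta_1\tau}\|X(0)-X^q\|,\qquad X(0)\in\mathcal S.$$

Choose $\tau_1$ with $C_1e^{-\beta_1\tau_1}\le1/2$. For a general input, Lemma 1(b) gives

$$\|X(\tau+\tau_1)-X^q\|\le\tfrac12\|X(\tau)-X^q\|+C\sup_{(\tau,\tau+\tau_1)}|J-q|.$$

On shorter intervals the same estimate holds with $C_1$ in place of $1/2$. Iterating, and using $\underline l^{\,2}d\tau\le dt\le\bar l^{\,2}d\tau$, proves (19). ∎

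## V. Sampled-Data Control from Large Initial Errors

### A. Periodic event-triggered control

We return to the actuator (3). Fix any target $l_{\rm s}>0$, and put $q^*=F(l_{\rm s})$ and $X^*=X_{l_{\rm s}}$. The controller keeps the flux close to $q^*$, using a decaying threshold of the kind in [17].

**Definition 2.** Let $h,\gamma>0$, $0<\sigma\le(q^*-q_0)/8$ and $t_0=0$. The controller has two parts.

1. *The control law.* On $[t_k,t_{k+1})$, apply
$$q_{\rm s}(t)=\frac{q^*-(a+D)c(0,t_k)}{D}.$$
2. *The event trigger.* With $\inf\emptyset=\infty$, set
$$t_{k+1}=\inf\big\{nh>t_k:\ n\in\mathbb N,\ (a+D)|c(0,nh)-c(0,t_k)|>\sigma e^{-\gamma nh}\big\}.$$

The only measurements are the samples $c(0,nh)$.

**Theorem 3.** For every $R>0$ there are $h^*,C,\beta^*>0$ with the following property. If $h\le h^*$ and $X(0)\in\mathcal D_R$, the closed loop of (1)–(3) with Definition 2 has a global solution. Its concentration is nonnegative, its length is bounded away from zero, and

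$$\|X(t)-X^*\|\le C\big(\|X(0)-X^*\|+\sigma\big)e^{-\beta^*t}.$$

*Proof.* Put $\Delta=(q^*-q_0)/2$, $q_\pm=q^*\pm\Delta$ and $\mathcal E(t)=\|X(t)-X^*\|$. By (3),

$$d(t):=J(t)-q^*=(a+D)\big(c(0,t)-c(0,t_k)\big).$$

After the check at time $nh$, we have $|d(nh)|\le\sigma e^{-\gamma nh}$.

As long as $|d|\le\Delta$, the solution is admissible, and $\mathcal E$ has a bound independent of $h$. Take $h\le1$. For $t\in[nh,(n+1)h)$, Lemma 1(c) gives

$$|d(t)|\le\sigma e^{-\gamma nh}+Ch^{1/4}\Big(\mathcal E(nh)+\sup_{[nh,t]}|d|\Big).$$

If $Ch^{1/4}\le1/2$, then

$$|d(t)|\le2\sigma e^{-\gamma nh}+2Ch^{1/4}\mathcal E(nh).\tag{20}$$

For small $h$ the right side is at most $3\Delta/4$. Since $d$ is continuous apart from resets to zero, $|d|$ never reaches $\Delta$. Lemmas 1 and 2 give global existence, nonnegativity and the lower bound on $l$.

Let $\beta^*=\min\{\beta,\gamma\}$ and $\mathcal E^*(t)=\sup_{s\le t}e^{\beta^*s}\mathcal E(s)$. By (19) and (20),

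$$\mathcal E^*(t)\le C(\mathcal E(0)+\sigma)+Ch^{1/4}\mathcal E^*(t).$$

For small $h$ the last term can be absorbed on the left. ∎

### B. Many neurons with unknown parameters

Consider finitely many axons, each with its own parameters and target $l_{{\rm s},i}$. A common dose $u\in[0,1]$ produces the fluxes $J_i=Q_i(u)$. The functions $Q_i$ are unknown. We assume that

$$Q_i\in C^1[0,1],\qquad Q_i'>0,\qquad Q_i(0)>q_{0,i}.\tag{21}$$

The last condition says that the untreated soma can sustain an axon of some positive length. Define

$$G(u)=\min_i\big(F_i^{-1}(Q_i(u))-l_{{\rm s},i}\big),\qquad\text{and assume}\quad G(0)<0<G(1).\tag{22}$$

The unique zero $u^*$ of $G$ is the least dose whose steady states reach all targets.

The controller receives one bit per update. The bit is $1$ if $l_i\ge l_{{\rm s},i}$ for all $i$, and $0$ otherwise. The rule below combines a shrinking search interval, as in zooming quantizers [18], with a test for insufficient holding time.

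**Definition 3.** Fix any $h>0$. The controller performs runs $n=1,2,\dots$. Run $n$ starts with $\hat u_0=1/2$. With $\delta_k=(3/4)^k$, its step $k\ge0$ is as follows.

1. Hold $u_k=\min\{1,\max\{0,\hat u_k\}\}$ for time $nh$, and then read the bit $y_k$.
2. Set $\hat u_{k+1}=\hat u_k+(1-2y_k)\delta_k/4$.
3. If the last four bits of this run agree, begin run $n+1$.

**Theorem 4.** Assume (21)–(22), and let all initial states be viable. For every $h>0$, Definition 3 produces only finitely many runs, and no axon collapses. The dose converges exponentially to $u^*$, and each axon converges exponentially to its steady state for that dose. In particular, for a single axon, $l(t)\to l_{\rm s}$ exponentially.

*Proof.* Lemma 2 and Theorem 2 apply to each axon with the interval $[Q_i(0),Q_i(1)]$. The steady states are Lipschitz in $u$. The difference quotients of $G$ are at least some $\gamma_0>0$.

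We first show that a run with sufficiently large $n$ cannot end. Let $\varepsilon_k$ be the largest distance of an axon from its steady state for $u_k$, at the end of step $k$. By (19),

$$\varepsilon_0\le Ce^{-\beta nh},\qquad \varepsilon_{k+1}\le Ce^{-\beta nh}(\varepsilon_k+\delta_k),$$

with $C$ independent of $n$ and $k$. Put $\vartheta=\min\{1/8,u^*,1-u^*\}$. For large $n$, induction gives $\varepsilon_k\le\frac12\gamma_0\vartheta\delta_k$.

If $|\hat u_k-u^*|\ge\delta_k/8$, then $G(u_k)$ has the sign of $\hat u_k-u^*$ and modulus at least $\gamma_0\vartheta\delta_k$. The bit then reports this sign correctly.

We claim that

$$|\hat u_k-u^*|\le\delta_k/2.\tag{23}$$

This holds for $k=0$. If the error at step $k$ lies in $[\delta_k/8,\delta_k/2]$, the next error is at most $\delta_k/4$. If it is smaller, the next error is at most $3\delta_k/8=\delta_{k+1}/2$. This proves (23).

Four equal bits would give $|\hat u_{k+4}-\hat u_k|=\frac{350}{512}\delta_k$. But (23) bounds this distance by $\frac{337}{512}\delta_k$. Hence the run does not end.

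There is therefore a final run, possibly with a small $n$. Its steps have a fixed duration and geometrically decreasing sizes, so $u(t)$ converges exponentially to some $u_\infty$. By (19), all axons converge exponentially to their steady states for $u_\infty$. Both bit values occur infinitely often in this run. Thus $G(u_\infty)=0$, and $u_\infty=u^*$. ∎

## VI. The Biological Parameter Values

For the constants in Table I of [1], the function $F$ under (C) has its minimum, about $0.060\,c_\infty$, near $5.64$ mm [2]. Theorem 1 shows that every axon collapses when the held soma concentration is below this minimum. When that concentration is at least $c_\infty$, every axon converges to the unique steady state.

The target $12\,\mu$m of [1] lies on the decreasing branch of $F$, so it is unstable under a held concentration. Under the corresponding held flux, the same steady state attracts every viable state. For these constants $l_{\rm c}c_\infty/\rho\approx4.0\,\mu$m, so every longer axon is viable, whatever its profile.

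The initial state simulated in [1], with $l=1\,\mu$m and $c=1.5\,c_\infty$, is viable because it is not retracting. Theorem 3 therefore covers this twelvefold elongation for sufficiently small $h$.

## VII. Conclusion

Under a constant positive soma concentration or flux, the tubulin model has only two long-time behaviors, collapse and convergence, for all positive parameters. This structure gives periodic event-triggered control from large sets of viable states, and a dosing rule for populations with unknown parameters.

The convergence rates here are not assignable, and the bound $h^*$ in Theorem 3 is not explicit. Backstepping remains useful for fast convergence near the target. Two questions are left open: the shape of the basins of attraction when there are two steady states, and whether Theorem 1 extends to general constant Robin inputs.

## References

[1] C. Demir, M. Diagne, M. Krstic, "Periodic event-triggered boundary control of neuron growth with actuation at soma," arXiv:2404.19206, 2024.

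[2] S. Diehl, E. Henningsson, A. Heyden, S. Perna, "A one-dimensional moving-boundary model for tubulin-driven axonal growth," *J. Theor. Biol.*, vol. 358, pp. 194–207, 2014.

[3] D. R. McLean, B. P. Graham, "Stability in a mathematical model of neurite elongation," *Math. Med. Biol.*, vol. 23, pp. 101–117, 2006.

[4] G. Marino, J.-F. Pietschmann, M. Winkler, "A free boundary model for transport-induced neurite growth," *Eur. J. Appl. Math.*, vol. 36, pp. 829–855, 2025.

[5] S. Koga, M. Diagne, M. Krstic, "Control and state estimation of the one-phase Stefan problem via backstepping design," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[6] C. Demir, S. Koga, M. Krstic, "Neuron growth control by PDE backstepping: Axon length regulation by tubulin flux actuation in soma," arXiv:2109.14095, 2021.

[7] C. Demir, S. Koga, M. Krstic, "Neuron growth output-feedback control by PDE backstepping," arXiv:2203.16733, 2022.

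[8] C. Demir, S. Koga, M. Krstic, "Input delay compensation for neuron growth by PDE backstepping," arXiv:2209.05641, 2022.

[9] C. Demir, S. Koga, M. Krstic, "Event-triggered control of neuron growth with actuation at soma," arXiv:2310.00131, 2023.

[10] B. Rathnayake, M. Diagne, "Observer-based periodic event-triggered and self-triggered boundary control of a class of parabolic PDEs," arXiv:2312.01313, 2023.

[11] T. I. Zelenyak, "Stabilization of solutions of boundary value problems for a second order parabolic equation with one space variable," *Differential Equations*, vol. 4, 1968.

[12] H. Matano, "Asymptotic behavior of solutions of semilinear heat equations on $S^1$," in *Nonlinear Diffusion Equations and Their Equilibrium States II*. Springer, 1988.

[13] P. Michel, S. Mischler, B. Perthame, "General relative entropy inequality: An illustration on growth models," *J. Math. Pures Appl.*, vol. 84, 2005.

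[14] J. W. Portegies, M. A. Peletier, "Well-posedness of a parabolic moving-boundary problem in the setting of Wasserstein gradient flows," arXiv:0812.1269, 2008.

[15] C. Cancès, C. Chainais-Hillairet, A. Dupouy, "Finite volumes for a dissipative free boundary problem," arXiv:2509.14908, 2025.

[16] D. Angeli, "Systems with counterclockwise input-output dynamics," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[17] G. S. Seyboth, D. V. Dimarogonas, K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, vol. 49, 2013.

[18] R. W. Brockett, D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[19] O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.

[20] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*. Springer, 1981.
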